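\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\CH{\mathcal{H}}
\def\CE{\mathcal{E}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}

\begin{document}

\title{Optimal rates for partially linear autoregressions with arbitrary
non stationary exogenous variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brossat, Oppenheim and Viano estimate the autoregressive parameter of
a partially linear model at the rate $(\ln n/n)^{\gamma/(2\gamma+1)}$, when the
input is scalar and periodically correlated and the regression function is
$\gamma$-H\"older. We give an iterative estimator which requires no structure
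of the input. For an arbitrary bounded input in $\R^d$ its rate is
$n^{-1/2}+n^{-2\gamma/d}$. If the input has a random component, the rate becomes
$n^{-1/2}+(n^3\ln n)^{-\gamma/(2\gamma+d)}$. The first rate is minimax for
$\gamma\le1$, and the second one, logarithm included, for $\gamma<1$.
\begin{center}\textbf{R\'esum\'e}\end{center}
On estime le param\`etre d'une autor\'egression partiellement lin\'eaire sans
supposer l'entr\'ee p\'eriodique, stationnaire ou m\'elangeante. On d\'etermine
la vitesse minimax pour une entr\'ee born\'ee quelconque, puis pour une entr\'ee
poss\'edant une composante al\'eatoire.
\end{abstract}

\noindent{\bf keywords:} backfitting, instrumental variables, matching, minimax
rate, non stationary input, semiparametric autoregression.

\section{Introduction}
The subject of this paper is the partially linear autoregression
\begin{equation}\label{model}
X_t=a_1X_{t-1}+\dots+a_pX_{t-p}+b(e_t)+\sigma(e_t)\varepsilon_t,\qquad t\in\Z .
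\end{equation}
One observes $X_{1-p},\dots,X_n$ and the exogenous inputs
$e_1,\dots,e_n\in\R^d$. The order $p$ is given. The vector
$\theta=(a_1,\dots,a_p)^\top$ and the functions $b$ and $\sigma$ have to be
estimated, $b$ being H\"older with exponent $\gamma\in(0,1]$. Since
\cite{EGRW}, partially linear models have been a standard description of
electricity demand as a function of the weather.

Brossat, Oppenheim and Viano \cite{BOV} treat the case where $d=1$ and $e_t$ is
a periodic sequence plus a white noise. Their Theorem 2 bounds the error on
$\theta$ and on $b$, after $k$ backfitting iterations with bandwidth $h$, by
\begin{equation}\label{old}
O_{a.s.}\Big(\sqrt{\ln n/(nh)}+h^\gamma+\beta^k\Big),\qquad \beta<1,
\end{equation}
which is at best $(\ln n/n)^{\gamma/(2\gamma+1)}$. They regard this slow rate
for $\theta$ as the cost of not knowing the period, and they ask about exact
rates and limit laws.

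We remove all assumptions on the input except boundedness and exogeneity, we
obtain a faster rate, and we show that it cannot be improved. The rates for
$\theta$ are as follows.
\begin{center}
\begin{tabular}{lll}
Input & Rate & \\ \hline
arbitrary & $n^{-1/2}+n^{-2\gamma/d}$ & Theorem \ref{minimax}\\
with a random component & $n^{-1/2}+(n^3\ln n)^{-\gamma/(2\gamma+d)}$
 & Theorem \ref{minimax}\\
independent, periodic in law & $n^{-1/2}$ & Theorem \ref{periodic}
\end{tabular}
\end{center}
The first two lines are the main result. They are attained by one and the same
estimator. The model of \cite{BOV} belongs to all three classes, and each line
improves on (\ref{old}) by a power of $n$, for every $\gamma$.

\subsection{Elements of discussion}
\subsubsection{Backfitting and partialling out}
Backfitting \cite{BHT} is known to pass the smoothing bias on to the parametric
part \cite{Rice}. The rate $n^{-1/2}$ is restored by undersmoothing \cite{OR},
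or by partialling the input out of the regressors \cite{Rob,Spe}; see \cite{GY}
for stationary autoregressions and \cite{Yat} for differencing. The bias is then
a product of two approximation errors, one for $b$ and one for the conditional
mean of the regressors given $e_t$. For independent data, the critical value of
the sum of the two smoothness indices is $d/2$ \cite{RTLV}.

In (\ref{model}) the regressors involve $b(e_{t-1})$, which for a general input
is in no way a regular function of $e_t$. This argument therefore stops at
$n^{-\gamma/d}$. We double the exponent by differencing at two dates, around
$e_t$ and around $e_{t-j}$, with two unrelated partners. The critical smoothness
becomes $d/4$.

\subsubsection{Differences and instruments}
The closest precedents for our estimator concern the design $e_t=t/n$, where
differences of observations give the autocovariances of regression errors
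\cite{HV,TM,KV}. These methods use the fact that dates which are close in time
have close inputs, so that this closeness survives a shift of time. Nothing of
the sort is available here. Instrumenting a differenced equation, and using
moment conditions which are quadratic in the residuals, are ideas from dynamic
panels \cite{AH,AS}. See \cite{MS} for the bias caused by many controls in a
linear time series regression.

\subsubsection{Comments on the results}
The rate $n^{-2\gamma/d}$ is known for the residual variance of a regression on
a grid \cite{WBCL,CLW}.\footnote{Theorem 7 of the arXiv version of \cite{TM}
states root-$n$ consistency of autocovariance estimators for every H\"older
exponent. Below $1/4$ this cannot be uniform over a H\"older ball, already at
lag zero, by \cite{WBCL}.} With an independent random design, the variance is
estimated at the rate $n^{-4\gamma/(4\gamma+d)}$ \cite{SGWH,AL}. One might expect
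the same exponent for $\theta$ when the input is random. It is not attainable
over our class, since for $\gamma<d/4$
$$
\frac{2\gamma}{d}<\frac{3\gamma}{2\gamma+d}<\frac{4\gamma}{4\gamma+d}.
$$
We know of no earlier minimax result for $\theta$ under general inputs, nor of
an earlier occurrence of the rate $(n^3\ln n)^{-\gamma/(2\gamma+d)}$.

The lower bounds borrow two ideas: bounded priors with Gaussian moments, from
\cite{WBCL,SGWH}, and priors which tie the law of the design to the regression
function, from \cite{RTLV}. The new point is a multiscale prior in which each
observation is perturbed at the scale of the distance to its nearest neighbour.
Theorem \ref{periodic} and the bounds for $b$ and $\sigma$ use standard
arguments. They are included so that all the conclusions of
\cite[Theorem 2]{BOV} are recovered or improved.

\section{Estimation of the three components}\label{algo}
With $\phi_t=(X_{t-1},\dots,X_{t-p})^\top$ and
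$Y_t=b(e_t)+\sigma(e_t)\varepsilon_t$, the model reads
$X_t=\phi_t^\top\theta+Y_t$. Let $\Phi$ be the matrix with rows $\phi_t^\top$
and $\mathbf X$ the vector of the $X_t$, $1\le t\le n$. We write $|\cdot|$ for
the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $h_0=n^{-1/(2d)}$
and choose an integer gap $\ell\ge p$.

\begin{itemize}
\item Initialisation. Cut $\R^d$ into cubes of side $h_0$. Let $\Pi$ be the
orthogonal projection of $\R^n$ which averages over the dates whose inputs lie
in the same cube, and $\Pi^\perp=I-\Pi$. Take
$$
\hat\theta^{(0)}_n=(\Phi^\top\Pi^\perp\Phi)^{-1}\Phi^\top\Pi^\perp\mathbf X .
$$
This is the fixed point of backfitting with a regressogram.

\item Step 1: matching. For $1\le j\le p$, a \emph{$j$-quadruple} is a list
$q=(t-j,u,t,v)$ of dates in $\{1,\dots,n\}$ such that
$$
\min\{|u-t|,|v-t|,|u-v|\}>\ell,\qquad
\max\{|e_{t-j}-e_u|,|e_t-e_v|\}\le h_0 .
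$$
Its four dates are distinct. Its \emph{cost} is
$$
\delta(q)=|e_{t-j}-e_u|^\gamma\,|e_t-e_v|^\gamma .
$$
For each $j$ separately, scan the $j$-quadruples by increasing cost, breaking
ties lexicographically, and retain those which share no date with one already
retained. Let $\delta_N$ be the maximum over $j$ of the cost of the $N$th
retained $j$-quadruple, with $\delta_N=\infty$ if one of the lists is too short.

\item Step 2: iteration. Choose $N$ with $\delta_N<\infty$, and let
$\langle\cdot\rangle_j$ be the average over the first $N$ retained
$j$-quadruples. For a sequence $Z$, set $\nabla Z=Z_{t-j}-Z_u$ and
$\nabla'Z=Z_t-Z_v$. Define $\hat\theta_n^{(k)}$ by the linear system
\begin{equation}\label{iter}
\Big\langle\nabla\big(X-\phi^\top\hat\theta_n^{(k-1)}\big)\;
\nabla'\big(X-\phi^\top\hat\theta_n^{(k)}\big)\Big\rangle_j=0,
\qquad j=1,\dots,p .
\end{equation}

\item Step 3: the functions. For a bandwidth $h$ and a point $z$, consider the
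window $\{1\le t\le n: e_t\in z+[-h,h]^d\}$ and its cardinality $n_h(z)$. Let
$\hat b_n(z)$ and $\hat\sigma_n^2(z)$ be the empirical mean and variance of the
residuals $X_t-\phi_t^\top\hat\theta_n^{(k)}$ over this window.
\end{itemize}
An estimator which is not defined is set to $0$. Our default choice of $N$, for
a given $\lambda\ge1$, is
\begin{equation}\label{N}
N_n(\lambda)=\text{the smallest minimiser of }\ \delta_N+\sqrt{\lambda/N}\
\text{ over }N\ge(\ln n)^2 .
\end{equation}
The quadruples and $N_n(\lambda)$ depend on the inputs only.

\section{Main results}
\subsection{Hypotheses}
Fix $L\ge2$, $\varrho\in(0,1)$ and $\gamma\in(0,1]$. The basic hypotheses are
the following.
\begin{itemize}
\item $\CH_1$: \underline{Bounded input}. The sequence $(e_t)$, random or not,
takes its values in a set $\CE\subset[-L,L]^d$.
\item $\CH_2$: \underline{Noise}. The $\varepsilon_t$ are independent of each
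other and of the whole input. They have mean $0$ and variance $1$, and
$\E\exp(\varepsilon_t^2/L^2)\le2$.
\item $\CH_3$: \underline{Stability}. The coefficients of
$(1-a_1z-\dots-a_pz^p)^{-1}=\sum_{k\ge0}g_kz^k$ satisfy $|g_k|\le L\varrho^k$.
We put $g_k=0$ for $k<0$, and consider the solution $X_t=\sum_kg_kY_{t-k}$.
\item $\CH_4$: \underline{Functions}. On $\CE$ we have $|b|\le L$,
$|b(z)-b(z')|\le L|z-z'|^\gamma$, and $\sigma$ is measurable with
$1/L\le\sigma\le L$.
\end{itemize}
Two more hypotheses are used only where they are named.
\begin{itemize}
\item $\CH_R$: \underline{Random component}. For some $\kappa\in(0,1/2]$ and
some deterministic sequence $(s_t)$, for all $t\ge1$ and all Borel sets $A$,
$$
\PP(e_t\in A\mid e_1,\dots,e_{t-1})\ge
\kappa\,\mathrm{Leb}\big(A\cap(s_t+[-\kappa,\kappa]^d)\big).
$$
\item $\CH_P$: \underline{Periodicity}. The $e_t$ are independent, and the law
of $(e_t,\varepsilon_t)$ is periodic in $t$, with an unknown period $T$.
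\end{itemize}
Neither $\kappa$ nor $(s_t)$ has to be known. The assumptions of \cite{BOV}
imply all six hypotheses. From now on, $c$ and $C$ are positive constants which
depend only on $p,d,\gamma,L,\varrho$, and on $\kappa$ when $\CH_R$ is assumed.

\subsection{Existence of the estimators}
The first lemma provides the starting point of the iteration.
\begin{Lem}\label{init}
Assume $\CH_{1,\dots,4}$. For large $n$, conditionally on the input and with
probability at least $1-Cn^{-2}$, we have $\Phi^\top\Pi^\perp\Phi\ge cnI$ and
$$
|\hat\theta_n^{(0)}-\theta|\le C\big(h_0^\gamma+n^{-1/4}\sqrt{\ln n}\big).
$$
\end{Lem}
The second one shows that cheap quadruples are always available, and that
randomness produces much cheaper ones.
\begin{Lem}\label{count}
Assume $\CH_1$, let $p\le\ell\le\ln n$, and let $n$ be large.

(i) For every input and every $N\le n/128$, \ $\delta_N\le C(\ell/n)^{2\gamma/d}$.

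(ii) Assume $\CH_R$ and fix $\epsilon>0$. If $(\ln n)^2\le N\le n^{1-\epsilon}$,
then with probability at least $1-Cn^{-2}$
$$
\delta_N\le C_\epsilon\Big(\frac{N}{n^3\ln n}\Big)^{\gamma/d}.
$$
\end{Lem}
In (ii), the factor $n^3$ counts the choices of $(t,u,v)$. The factor $\ln n$
counts the ways of sharing a given product between two dyadic distances. All
proofs are in the Appendix.

\subsection{Analysis of the errors}
Let $\tilde\theta^{(k)}=\theta-\hat\theta_n^{(k)}$. Since
$X_t-\phi_t^\top\hat\theta_n^{(k)}=Y_t+\phi_t^\top\tilde\theta^{(k)}$, the system
(\ref{iter}) is equivalent to
\begin{equation}\label{rec}
\big(J+H(\tilde\theta^{(k-1)})\big)\tilde\theta^{(k)}
=-R-A\tilde\theta^{(k-1)},
\end{equation}
where the $j$th rows of $R$, $J$, $A$ and $H(w)$ are respectively
$$
\langle\nabla Y\,\nabla'Y\rangle_j,\quad
\langle\nabla Y\,\nabla'\phi^\top\rangle_j,\quad
\langle\nabla'Y\,\nabla\phi^\top\rangle_j,\quad
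\langle(w^\top\nabla\phi)\,\nabla'\phi^\top\rangle_j .
$$
Given the input, the mean of $R$ is an average of products of two increments of
$b$, and so it is $O(\delta_N)$. The gap $\ell$ makes $A$ small, and brings $J$
close to an invertible triangular matrix.

\subsection{Convergence results}
We begin with a bound which is valid for each individual input sequence.
\begin{Theo}\label{main}
Assume $\CH_{1,\dots,4}$. There exist $\ell_0$, $n_0$ and $C$, depending only on
$p,d,\gamma,L,\varrho$, with the following property. Let $n\ge n_0$,
$\ell_0\le\ell\le\ln n$ and $1\le x\le2\ln n$. Let $N\ge(\ln n)^2$ be a function
of the input such that $\delta_N<\infty$. Then, conditionally on the input and
with probability at least $1-C\exp(-x)$, all the systems (\ref{iter}) are
regular and
$$
|\hat\theta_n^{(k)}-\theta|\le C\Big(\delta_N+\sqrt{\frac xN}\Big)+2^{-k}
\qquad\text{for all }k\ge0 .
$$
\end{Theo}

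Together with Lemma \ref{count}, this gives almost sure rates.
\begin{Cor}\label{as}
Assume $\CH_{1,\dots,4}$, and take $\ell=\lfloor\ln n\rfloor$, $N=N_n(\ln n)$
and $k\ge\ln n$.

(i) Whatever the input,
$|\hat\theta_n^{(k)}-\theta|=O_{a.s.}\big((\ln n/n)^{\min\{1/2,\,2\gamma/d\}}\big)$.

(ii) Under $\CH_R$, if $\gamma<d/4$,
$|\hat\theta_n^{(k)}-\theta|=O_{a.s.}\big(n^{-3\gamma/(2\gamma+d)}\big)$.

(iii) Let $h=h_n$ satisfy $\ln n/n\le h^d\le1$. Uniformly over the points
$z\in\CE$ such that $n_h(z)\ge\ln n$,
$$
|\hat b_n(z)-b(z)|=O_{a.s.}\Big(\sqrt{\ln n/n_h(z)}+h^\gamma\Big),
$$
and, if $\sigma^2$ is $\gamma'$-H\"older with $\gamma'\in(0,1]$,
$$
|\hat\sigma_n^2(z)-\sigma^2(z)|
=O_{a.s.}\Big(\sqrt{\ln n/n_h(z)}+h^{\min\{2\gamma,\gamma'\}}\Big).
$$
\end{Cor}

\begin{remm}
In the setting of \cite{BOV}, let $h\to0$ and $nh/\ln n\to\infty$. Cut the
support of each of the $T$ input laws into intervals of length between $h/2$
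and $h$. Chernoff's bound on each interval shows that, almost surely,
$\inf_{\CE}n_h$ is eventually at least a constant times $nh$. Thus (iii)
contains the bound of \cite{BOV} for $b$. For $\sigma^2$ it replaces their
exponent $\min\{\gamma,\gamma'\}$ by $\min\{2\gamma,\gamma'\}$. This second
order effect of the mean is classical \cite{HC}, and we claim no optimality for
$\hat\sigma_n^2$.
\end{remm}

We come to optimality. Let $\mathcal M$ be the set of models satisfying
$\CH_{1,\dots,4}$ with given constants, and $\mathcal M_R$ the subset where
$\CH_R$ holds with a given $\kappa$. For a class $\mathcal C$, put
$$
\mathcal R_n(\mathcal C)=\inf_{\hat\theta}\ \sup_{\mathcal C}\
\E|\hat\theta-\theta|,
$$
the infimum being over all estimators.

\begin{Theo}\label{minimax}
Let $p,d\ge1$. As $n\to\infty$,
\begin{align}
\mathcal R_n(\mathcal M)&\asymp n^{-1/2}+n^{-2\gamma/d}
 &&\text{for }0<\gamma\le1,\label{mm1}\\
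\mathcal R_n(\mathcal M_R)&\asymp n^{-1/2}+(n^3\ln n)^{-\frac{\gamma}{2\gamma+d}}
 &&\text{for }0<\gamma<1 .\label{mm2}
\end{align}
For every $\gamma\le1$, both upper bounds are attained by $\hat\theta_n^{(k)}$
with $\ell=\ell_0$, $N=N_n(1)$ and $k\ge\ln n$, projected on the ball
$\{|w|\le2^p\}$. The lower bounds already hold for Gaussian noise and constant
$\sigma$. In (\ref{mm2}) they hold for inputs whose conditional density, given
the inputs at all other dates, lies between $1/2$ and $2$ on $[0,1]^d$.
\end{Theo}
In these ranges of $\gamma$, the parametric rate is therefore attainable if and
only if $\gamma\ge d/4$.

\begin{remm}
The order in which quadruples are scanned does not depend on $\gamma$. Hence
$N=\lfloor n/128\rfloor$ attains (\ref{mm1}) without knowledge of $\gamma$.
\end{remm}

\begin{remm}
For $\gamma=1$ and $d\le4$, (\ref{mm2}) remains true, both sides being of order
$n^{-1/2}$. For $\gamma=1$ and $d\ge5$ we prove only its upper bound. We do not
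claim that the non parametric lower bounds persist if the noise must be bounded
and i.i.d., or, in (\ref{mm2}), if the inputs must be independent.
\end{remm}

\subsection{Improvement of the rate for periodic inputs}
Under $\CH_P$ the threshold $d/4$ disappears, even though the period is unknown.
Let $m_n$ be the largest factorial not exceeding $\ln n$. Let $\check\theta_n$ be
the coefficient of $\phi_t$ in the least squares regression of $X_t$ on $\phi_t$
and on the indicators of the classes of $t$ modulo $m_n$.

\begin{Theo}\label{periodic}
Assume $\CH_P$ and $\CH_{1,\dots,4}$, where $b$ need only be bounded and
measurable. Then
$$
|\check\theta_n-\theta|=O_{a.s.}\Big(\sqrt{\frac{\ln\ln n}{n}}\Big)
\quad\text{and}\quad
\sqrt n(\check\theta_n-\theta)\xrightarrow{\mathcal L}
\mathcal N(0,\Gamma^{-1}\Omega\Gamma^{-1}),
$$
with $\Gamma=T^{-1}\sum_{t=1}^T\cov(\phi_t)$ and
$\Omega=T^{-1}\sum_{t=1}^T\var(Y_t)\cov(\phi_t)$.
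\end{Theo}

\section{Forecasting intervals}
The interval proposed in \cite{BOV} extends to non periodic inputs. In the
setting of Corollary \ref{as}, let $\sigma^2$ be H\"older and $h=n^{-a}$ with
$0<a<1/d$. Suppose that $\liminf_n\inf_{\CE}n_h/(nh^d)>0$ almost surely, and that
the $|\varepsilon_t|$ have a common continuous distribution function $F$. Put
$$
\hat X_t=\phi_t^\top\hat\theta_n^{(k)}+\hat b_n(e_t),\qquad
\hat\varepsilon_t=(X_t-\hat X_t)/\hat\sigma_n(e_t),
$$
and let $\hat Q_n$ be the empirical quantile of order $1-\alpha$ of
$|\hat\varepsilon_1|,\dots,|\hat\varepsilon_n|$.

The errors in Corollary \ref{as} decrease like powers of $n$, while
$|\phi_t|+|\varepsilon_t|=O_{a.s.}(\sqrt{\ln n})$ uniformly in $1\le t\le n+1$.
Hence $\max_{t\le n+1}|\hat\varepsilon_t-\varepsilon_t|\to0$ almost surely. The
Glivenko--Cantelli theorem and the uniform continuity of $F$ give
$F(\hat Q_n)\to1-\alpha$. Since $F(|\varepsilon_{n+1}|)$ is uniform, the interval
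$$
\big[\hat X_{n+1}-\hat\sigma_n(e_{n+1})\hat Q_n,\
\hat X_{n+1}+\hat\sigma_n(e_{n+1})\hat Q_n\big]
$$
contains $X_{n+1}$ with probability tending to $1-\alpha$.

\section{Examples and comments}
\begin{itemize}
\item The simulations of \cite{BOV} use $d=1$ and $b(z)=\sqrt{|z|}$, for which
(\ref{old}) has exponent $1/4$. Theorem \ref{minimax} gives $1/2$. This remains
true if the period drifts, if the input noise is correlated, or if there is no
input noise.
\item Take $d=1$ and $\gamma=1/8$. The exponent in (\ref{old}) is $1/10$. The
optimal exponent is $1/4$ for arbitrary inputs and $3/10$ under $\CH_R$.
\item $\CH_R$ holds for any bounded trend plus a bounded white noise whose
density is bounded below near $0$. It also holds for Markov chains, homogeneous
or not, whose transition densities are bounded below on a fixed cube.
\item If $b$ and $\sigma$ depend on $(e_t,\dots,e_{t-q})$, as in the general
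model introduced in \cite{BOV}, this vector can be taken as the input. It
satisfies $\CH_1$, so that Theorem \ref{main} applies.
\end{itemize}

\section{Appendix: Proofs}
\subsection{Preliminaries about the process $(X_t)$}
Except in the proofs of Lemma \ref{count}, Theorem \ref{minimax} and Theorem
\ref{periodic}, we condition on the whole input. The $Y_t$ are then independent
and uniformly sub-Gaussian, with $\var(Y_t)\ge L^{-2}$. The next lemma uses
nothing else about them, so that it also holds unconditionally under $\CH_P$. We
write $Z^\circ=Z-\E Z$ and $\mathbf Y=(Y_1,\dots,Y_n)^\top$.

\begin{Lem}\label{conc}
Let each of $Z,Z'$ be one of the processes $X,Y,X^\circ,Y^\circ$, and let
$x\ge1$.

(a) For a deterministic vector $y$, with probability at least $1-\exp(-x)$,
$|\sum_ty_tZ_t^\circ|\le C|y|\sqrt x$.

(b) Let $(u_q)_{q\le N}$ and $(v_q)_{q\le N}$ be two deterministic injective
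sequences of dates. With probability at least $1-\exp(-x)$,
$$
\Big|\sum_{q\le N}\big(Z_{u_q}Z'_{v_q}-\E Z_{u_q}Z'_{v_q}\big)\Big|
\le C(\sqrt{xN}+x).
$$

(c) If $\Pi$ is a deterministic orthogonal projection of rank $K$, then with
probability at least $1-Cn^{-2}$,
$\|\Pi\Phi^\circ\|^2+|\Pi\mathbf Y^\circ|^2\le CK\ln n$.

(d) The matrix $G=(g_{j-i})_{1\le j,i\le p}$ satisfies $\|G^{-1}\|\le C$, and
$\cov(\phi_t)\ge cI$.
\end{Lem}
\begin{proof}
We use the Hoeffding and Bernstein inequalities in moment form
\cite[Chapter 2]{Ver}. For independent centred variables $V_q$ and $r\ge1$, the
$L^r$ norm of $\sum y_qV_q$ is at most $C|y|\sqrt r$ if the $V_q$ are uniformly
sub-Gaussian. That of $\sum_{q\le N}V_q$ is at most $C(\sqrt{rN}+r)$ if they are
uniformly sub-exponential.

Suppose first that $Z,Z'\in\{Y,Y^\circ\}$. The first bound applies to the sum in
(a). In (b), each product is sub-exponential and shares a date with at most two
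other products. The sum thus splits into three sums of independent terms, to
which the second bound applies. Both moment bounds extend to $X$ and $X^\circ$ by
Minkowski's inequality, because $\sum|g_k|\le C$ and a shift preserves
injectivity. Markov's inequality with $r=x$ gives (a) and (b).

For (c), apply (a) with $x=3\ln n$ to an orthonormal basis of the range of
$\Pi$. For (d), note that $G$ is triangular, with unit diagonal and bounded
entries. For $1\le j\le p$, the coefficient of $Y_{t-j}$ in $y^\top\phi_t$ is
$(Gy)_j$. Hence $\var(y^\top\phi_t)\ge L^{-2}|Gy|^2\ge c|y|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{init}}
The rank of $\Pi$ is at most $C\sqrt n$. With $\bar\Phi=\E\Phi$, whose entries
are bounded,
$$
\Phi^\top\Pi^\perp\Phi\ge\Phi^{\circ\top}\Phi^\circ
-\Phi^{\circ\top}\Pi\Phi^\circ+\bar\Phi^\top\Pi^\perp\Phi^\circ
+\Phi^{\circ\top}\Pi^\perp\bar\Phi .
$$
Apply Lemma \ref{conc} with $x=2\ln n$. The first term on the right is at least
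$cnI$ by (b) and (d). The others are $O(\sqrt n\ln n)$ by (c) and (a). This
proves the first assertion. Next,
$$
(\Phi^\top\Pi^\perp\Phi)(\hat\theta_n^{(0)}-\theta)
=\Phi^\top\Pi^\perp\E\mathbf Y+\Phi^\top\mathbf Y^\circ
-\Phi^\top\Pi\mathbf Y^\circ .
$$
By (b), $\|\Phi\|\le C\sqrt n$, and the centred vector
$\Phi^\top\mathbf Y^\circ$ is $O(\sqrt{n\ln n})$. By $\CH_4$,
$|\Pi^\perp\E\mathbf Y|\le C\sqrt n\,h_0^\gamma$. By (c),
$|\Pi\mathbf Y^\circ|\le Cn^{1/4}\sqrt{\ln n}$. The lemma follows. \qed

\subsection{Proof of Lemma \ref{count}}
Fix $j$. It is enough to exhibit $4N$ pairwise disjoint $j$-quadruples whose
costs satisfy the announced bound. Indeed, each of them meets a retained
quadruple of no greater cost, and a retained quadruple meets at most four of
them.

\medskip\noindent$\bullet$ \emph{Proof of (i).} Partition $[-L,L]^d$ into at most
$n/(8(4\ell+3))$ cubes of diameter at most $C(\ell/n)^{1/d}$. This diameter is
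below $h_0$ for large $n$. Take a maximal family of disjoint $j$-quadruples in
which $e_u$ lies in the cube of $e_{t-j}$, and $e_v$ in that of $e_t$. Their
costs are at most $C(\ell/n)^{2\gamma/d}$.

Suppose that the family has fewer than $n/32$ members. Call a date bad if it is
used by the family, or if its cube holds fewer than $4\ell+3$ unused dates. There
are at most $n/8+n/8$ bad dates. So there is a $t\in(j,n]$ such that neither
$t-j$ nor $t$ is bad. Choose an unused $u$ in the cube of $e_{t-j}$ with
$|u-t|>\ell$. Then choose an unused $v$ in the cube of $e_t$ with $|v-t|>\ell$ and
$|v-u|>\ell$. Each choice excludes at most $4\ell+2$ dates, so both are possible.
This contradicts maximality.

\medskip\noindent$\bullet$ \emph{Proof of (ii).} Each cube
$s_t+[-\kappa,\kappa]^d$ contains a cell $Q_t$ of the grid $\kappa\Z^d$, and by
$\CH_1$ at most $C$ different cells occur. Put $\pi=\kappa^{d+1}$. Take
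independent variables $B_t$ and $U_t$, $t\ge1$, with $B_t$ Bernoulli of parameter
$\pi$ and $U_t$ uniform on $Q_t$. By $\CH_R$, the input can be generated, without
changing its law, by Doeblin's splitting: $e_t=U_t$ if $B_t=1$, and otherwise
$e_t$ is drawn from the normalised remainder of its conditional law. We call $t$
active if $B_t=1$.

Among the multiples $t$ of $p+1$ in $[1,n]$, select $5m$, with $m\asymp n$, for
which $(Q_{t-j},Q_t)$ is one and the same pair $(Q,Q')$. The pairs $\{t-j,t\}$
are disjoint. Divide these dates into five consecutive groups $D_1,\dots,D_5$ of
size $m$. We shall take $u\in D_1-j$, $v\in D_3$ and $t\in D_5$, so that the
three gaps exceed $\ell$.

Subdivide $Q$ and $Q'$ dyadically, level $i$ having $2^{di}$ cells. Let $i_0$ be
the first level with at least $2m$ cells, and let $m'=\lfloor\pi m/8\rfloor$.
Given the previous ones, each $u\in D_1-j$ has probability at least $\pi/2$ of
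being active and falling in a new cell of level $i_0$. Hence, with probability at
least $1-\exp(-cn)$, there are $2m'$ active dates $u$ in distinct cells of level
$i_0$. The same holds for $v\in D_3$. We condition on these two sets of partners
and on their inputs.

For a partner $u$ and $i\ge i_0$, let $S_i(u)$ be the cell of level $i$
containing $e_u$, deprived of the cell of level $i+1$ containing $e_u$. These sets
are pairwise disjoint as $(u,i)$ varies, and the relative volume of $S_i(u)$ in
$Q$ is at least $2^{-di}/2$. Define $S'_i(v)\subset Q'$ likewise. Let $I$ be the
largest integer such that $2^{dI}\le c_*n^3\ln n/N$, where $c_*$ is chosen below.
Since $N\le n^{1-\epsilon}$, we have $I-2i_0\ge c\epsilon\ln n$ for large $n$.

Now run through $D_5$. Declare a success at $t$ if $t-j$ and $t$ are active and
$$
(U_{t-j},U_t)\in S_i(u)\times S'_{I-i}(v)
$$
for some unused partners $u,v$ and some $i\in[i_0,I-i_0]$. In that case mark $u$
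and $v$ as used. Both distances are at most $Cn^{-1/d}\le h_0$. So $(t-j,u,t,v)$
is a $j$-quadruple, disjoint from the previous ones, of cost at most
$C2^{-\gamma I}$.

The product sets above are disjoint. As long as there have been fewer than $m'$
successes, the conditional probability of a success is therefore at least
$$
\pi_n=\tfrac14\pi^2m'^2(I-2i_0)2^{-dI}.
$$
We have $m\pi_n\ge c\epsilon N/c_*$, which exceeds $8N$ if $c_*$ is small. The
number of successes stochastically dominates the minimum of $m'$ and a binomial
variable with parameters $(m,\pi_n)$. By Chernoff's bound, it is at least $4N$
with probability at least $1-\exp(-N)$. Finally
$2^{-\gamma I}\le C_\epsilon(N/(n^3\ln n))^{\gamma/d}$. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{as}}
\subsubsection{The terms of the recursion}
Write $b_t=b(e_t)$, $\sigma_t=\sigma(e_t)$ and $s=t-j$. The four dates of a
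quadruple being distinct,
$$
|\E R_j|=|\langle\nabla b\,\nabla'b\rangle_j|\le L^2\delta_N .
$$
We have $\cov(Y_u,X_t)=\sigma_u^2g_{t-u}$, $|\E X_t|\le C$, and
$|\nabla b|,|\nabla'b|\le Lh_0^\gamma$. Hence
\begin{align*}
\E J_{ji}&=\big\langle\sigma_s^2(g_{j-i}-g_{v-i-s})
 -\sigma_u^2(g_{t-i-u}-g_{v-i-u})\big\rangle_j+O(h_0^\gamma),\\
\E A_{ji}&=\big\langle\sigma_t^2(g_{-j-i}-g_{u-i-t})
 -\sigma_v^2(g_{s-i-v}-g_{u-i-v})\big\rangle_j+O(h_0^\gamma).
\end{align*}
Here $g_{-j-i}=0$, and every index involving $u$ or $v$ exceeds $\ell-2p$ in
absolute value. Let $J^*_{ji}=\langle\sigma_s^2\rangle_j\,g_{j-i}$. By Lemma
\ref{conc}(d), $\|(J^*)^{-1}\|\le C_0$ for a constant $C_0$.

The retained $j$-quadruples are disjoint. So each entry of $R$, $J$ and $A$, and
each coefficient of the linear map $H$, is a combination of four averages to
which Lemma \ref{conc}(b) applies. Since $x/N\le2/\ln n$, we obtain, with
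probability at least $1-C\exp(-x)$,
\begin{gather*}
|R|\le C(\delta_N+\sqrt{x/N}),\qquad \|H(w)\|\le C|w|\ \text{ for all }w,\\
\|J-J^*\|+\|A\|\le C\big(\varrho^\ell+h_0^\gamma+(\ln n)^{-1/2}\big).
\end{gather*}
As $n^{-2}\le\exp(-x)$, we may also assume the conclusion of Lemma \ref{init}.

\subsubsection{Contraction}
Choose a constant $r\in(0,1]$ such that $\|H(w)\|\le1/(4C_0)$ for $|w|\le r$.
Recall that $\delta_N\le h_0^{2\gamma}$. If $\ell_0$ and $n_0$ are large enough,
$$
\|J-J^*\|+\|A\|\le1/(4C_0),\qquad 4C_0|R|\le r,\qquad|\tilde\theta^{(0)}|\le r .
$$
Suppose that $|\tilde\theta^{(k-1)}|\le r$. The matrix on the left of (\ref{rec})
is then within $1/(2C_0)$ of $J^*$, so it has an inverse of norm at most $2C_0$.
Therefore
$$
|\tilde\theta^{(k)}|\le2C_0|R|+\tfrac12|\tilde\theta^{(k-1)}|\le r .
$$
By induction, $|\tilde\theta^{(k)}|\le4C_0|R|+2^{-k}$ for all $k$. Theorem
\ref{main} is proved. \qed

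\subsubsection{Almost sure rates}
Take $x=2\ln n$ and use the Borel--Cantelli lemma. Note that
$2^{-k}\le n^{-1/2}$. For (i), bound the minimum in (\ref{N}) by its value at
$N=\lfloor n/128\rfloor$, using Lemma \ref{count}(i). For (ii), use
$N=\lceil n^{6\gamma/(2\gamma+d)}\ln n\rceil$ and Lemma \ref{count}(ii). This is
allowed because $6\gamma<2\gamma+d$.

For (iii), there are at most $(4n+1)^d$ different windows as $z$ varies. Put
$\eta(z)=\sqrt{\ln n/n_h(z)}$, and apply Lemma \ref{conc}(a,b) with
$x=(d+2)\ln n$. Almost surely, for large $n$ and in every window with
$n_h(z)\ge\ln n$, the averages of $Y_t$, $Y_t^2$ and $|\phi_t|^2$ are within
$C\eta(z)$ of their expectations. Consequently the average of $Y_t-b(z)$ is
$O(\eta(z)+h^\gamma)$. Since $\E(Y_t-b(z))^2=\sigma_t^2+(b_t-b(z))^2$, the average
of $(Y_t-b(z))^2$ is $\sigma^2(z)+O(\eta(z)+h^{\gamma'}+h^{2\gamma})$.

This proves (iii) for the empirical mean and variance of the $Y_t$. Adding
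$\phi_t^\top\tilde\theta^{(k)}$ to $Y_t$ changes the empirical mean and standard
deviation by at most $C|\tilde\theta^{(k)}|$. By (i) and $h^d\ge\ln n/n$, this is
$O(\eta(z)+h^{2\gamma})$. \qed

\subsection{Proof of Theorem \ref{minimax}}
\subsubsection{Upper bounds}
Stability implies $|\theta|\le2^p$. So the projection does not increase the
error, and makes it bounded. Integrating Theorem \ref{main} over $x$, the risk
given the input is at most $C(\delta_N+N^{-1/2})$, where $N=N_n(1)$. Comparison
with $N=\lfloor n/128\rfloor$ gives the upper bound in (\ref{mm1}), and that in
(\ref{mm2}) when $\gamma\ge d/4$. When $\gamma<d/4$, compare with
$N=\lceil(n^3\ln n)^{2\gamma/(2\gamma+d)}\rceil$ and use Lemma \ref{count}(ii).

\subsubsection{Reduction of the lower bounds to a test}
From now on the noise is standard Gaussian. We construct laws $\PP_0$ and $\PP_1$
of the observations, which are mixtures of models of the class with $\theta=0$
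and $\theta=(\Delta,0,\dots,0)^\top$ respectively. For any estimator, the sum of
the two mixed risks is at least $\Delta(1-\TV(\PP_0,\PP_1))$, where $\TV$ is the
total variation distance. It is thus enough to obtain
$\TV(\PP_0,\PP_1)\le1/2$.

If $\Sigma_0,\Sigma_1\ge I/4$ and $\|\cdot\|_F$ is the Frobenius norm, then
\begin{equation}\label{gauss}
\TV\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)
\le2\|\Sigma_0-\Sigma_1\|_F .
\end{equation}
Indeed, with $D=\Sigma_1-\Sigma_0$, the sum of the two Kullback divergences is
$\frac12\mathrm{tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)\le8\|D\|_F^2$, and Pinsker's
inequality applies.

Take first $b=0$, $\sigma=1$ and independent inputs, uniform on $[0,1]^d$. The
two covariance matrices of the outputs differ by $O(\Delta\sqrt n)$ in Frobenius
norm. This gives the lower bound $cn^{-1/2}$ in both classes. There remain two
cases, both with $\gamma<d/4$. The small constant $c_0$ is chosen last.
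\begin{itemize}
\item Case A, for (\ref{mm1}). The inputs $e_1,\dots,e_n$ are fixed distinct
points of the grid of mesh $1/\lceil n^{1/d}\rceil$ in $[0,1)^d$, and
$\Delta=c_0n^{-2\gamma/d}$.
\item Case B, for (\ref{mm2}), with $\gamma<1$. Under both mixtures, the inputs
$e_t$, $t\ge1$, are independent and uniform on $[0,1)^d$, and
$\Delta=c_0(n^3\ln n)^{-\gamma/(2\gamma+d)}$.
\end{itemize}
In both cases $e_t=(-1,\dots,-1)$ for $t\le0$. We take $\sigma^2=1$ under $\PP_0$
and $\sigma^2=1+\Delta^2$ under $\PP_1$. The function $b$ will be drawn
\emph{after} $\mathbf e=(e_1,\dots,e_n)$. Section \ref{admiss} reverses this order
and shows that we do obtain mixtures of admissible models.

\subsubsection{Construction of the priors}
\emph{Coefficients.} Fix an integer $M\ge2$ with $(M+1)\gamma/d\ge2$. Let
$x_0,\dots,x_M$ be the nodes of the Gauss quadrature for $\mathcal N(0,1)$, and
$\Lambda_0,\dots,\Lambda_M$ their Lagrange polynomials. Let $\nu_{\mu,v}$ give to
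$x_i$ the mass $\int\Lambda_i\,d\mathcal N(\mu,v)$. It has the same moments as
$\mathcal N(\mu,v)$ up to order $M$. The masses of $\nu=\nu_{0,1}$ are the Gauss
weights, which are positive. Put $\eta=\ln2/(12\cdot3^d)$. By continuity, there
is $\tau\in(0,1/2)$ such that $\nu_{\mu,v}$ is a probability and
\begin{equation}\label{dens}
f_{\mu,v}:=\frac{d\nu_{\mu,v}}{d\nu}\in[\exp(-\eta),\exp(\eta)]
\qquad\text{whenever }|\mu|\le\tau,\ |v-1|\le\tau .
\end{equation}

\emph{Functions.} For a dyadic cube $Q\subset[0,1)^d$ of side $2^{-l}$, let
$\psi_Q(z)=(1-2^l\mathrm{dist}(z,Q))_+$. For an array
$\omega=(\xi_Q,\zeta_Q)_Q$ with entries in $\{x_0,\dots,x_M\}$, put
$$
b_\omega=c_1\sum_{l=l_0}^{l_1}2^{-l\gamma}
\sum_{Q\text{ of side }2^{-l}}(\xi_Q+\zeta_Q)\psi_Q .
$$
Here $l_0$ is the smallest integer with
$2\sqrt d\,2^{-l_0}\le1/\lceil n^{1/d}\rceil$. In Case A, $l_1=l_0$. In Case B,
$l_1$ is the largest $l$ with $c_12^{-l\gamma}\ge\Delta$. We write
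$\alpha=c_12^{-l_0\gamma}\asymp n^{-\gamma/d}$. In both cases
$\Delta=o(\alpha)$.

The $\psi_Q$ of a given level have bounded overlap. Hence $|b_\omega|\le C\alpha$
and
$$
|b_\omega(z)-b_\omega(z')|\le Cc_1\sum_{l=l_0}^{l_1}2^{-l\gamma}
\min\{1,2^l|z-z'|\}\le Cc_1|z-z'|^\gamma,
$$
because $\gamma<1$ or $l_1=l_0$. We fix $c_1$ so that $\CH_4$ holds for all
$\omega$. Note that $b_\omega(e_t)=0$ for $t\le0$.

\emph{Private coefficients.} For $1\le t\le n$, let $r_t$ be the distance from
$e_t$ to the nearest other point of $\mathbf e$. Let $l(t)$ be the smallest
$l\ge l_0$ with $2\sqrt d\,2^{-l}\le r_t$, and put
$\alpha_t=c_12^{-l(t)\gamma}\le\alpha$.

Call $t$ \emph{isolated} if $l(t)\le l_1$. Then $\alpha_t\ge\Delta$. Moreover,
the cube $Q(t)$ of side $2^{-l(t)}$ containing $e_t$ satisfies
\begin{equation}\label{private}
\psi_{Q(t)}(e_t)=1,\qquad\psi_{Q(t)}(e_u)=0\quad(u\le n,\ u\ne t).
\end{equation}
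We denote its two coefficients by $\xi_t$ and $\zeta_t$.

Call $t\ge2$ \emph{linked} if $t-1$ and $t$ are isolated and
$\alpha_{t-1}\alpha_t\ge C_1\Delta$, where $C_1=\tau^{-1}\max\{1,\max_i|x_i|\}$.
Put
$$
\mu_t=\frac{\Delta\,b_\omega(e_{t-1})}{\alpha_t}\quad(t\text{ isolated}),\qquad
\rho_t=-\frac{\Delta}{\alpha_{t-1}\alpha_t}\quad(t\text{ linked}),
$$
and $\rho_t=0$ if $t$ is not linked. Under $\PP_i$, and given $\mathbf e$, the
array $\omega$ has the density $F_i$ with respect to the product of copies of
$\nu$, where
$$
F_0(\mathbf e,\omega)=\prod_{t\text{ isolated}}f_{\mu_t,1}(\zeta_t),\qquad
F_1(\mathbf e,\omega)=\prod_{t\text{ linked}}
f_{\rho_t\xi_{t-1},\,1-\rho_t^2}(\zeta_t).
$$
For large $n$, every factor satisfies (\ref{dens}), because
$|\mu_t|\le C\alpha$ and $|\rho_t|\le1/C_1$. Each $F_i(\mathbf e,\cdot)$ is a
probability density. Indeed, by (\ref{private}), it amounts to drawing first all
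the coefficients other than the $\zeta_t$, independently from $\nu$, and then the
$\zeta_t$ in the order of time, each from a law determined by what has already
been drawn.

\subsubsection{The mixtures are admissible}\label{admiss}
In Case A the input is fixed and there is nothing to prove. In Case B, $\PP_i$ is
a finite mixture, over $\omega$, of models with regression function $b_\omega$
and with an input density proportional to $F_i(\cdot,\omega)$. In each of them
the noise is independent of the input. We check $\CH_R$.

For fixed $\omega$, the factor of index $t$ in $F_i$, taken equal to $1$ when it
is absent, depends only on $(e_{t-1},e_t,r_{t-1},r_t)$. Move one point $e_u$, all
points remaining distinct. For $t\ne u$, the distance $r_t$ can change only if
$e_u$ is a nearest neighbour of $e_t$ before or after the move. A point is a
nearest neighbour of at most $3^d$ others, since the directions from it to these
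points make angles of at least $60$ degrees with each other.

Thus at most $2(2\cdot3^d+1)\le6\cdot3^d$ factors change. By (\ref{dens}), $F_i$
is multiplied by a number in $[1/2,2]$. The conditional density of $e_u$, given
$\omega$ and the other inputs, therefore lies in $[1/2,2]$. By averaging, the same
holds given $\omega$ and $e_1,\dots,e_{u-1}$. This is $\CH_R$, with
$s_t=(1/2,\dots,1/2)$ and any $\kappa\le1/2$.

\subsubsection{Comparison of the mixtures given the input}
The input has the same law under $\PP_0$ and $\PP_1$. So $\TV(\PP_0,\PP_1)$ is the
expectation of the distance between the conditional laws given $\mathbf e$. Fix
$\mathbf e$ such that all dates are isolated, and let $N_*$ be the number of dates
$t\ge2$ which are not linked. The outputs are in bijection with
$$
W=(X_{1-p},\dots,X_0,W_1,\dots,W_n),\qquad W_t=X_t-\Delta X_{t-1}.
$$
Put $\beta_t=b_\omega(e_t)-\alpha_t\zeta_t$. It is a linear form in the
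coefficients other than $\zeta_1,\dots,\zeta_n$. Define $\chi_t$ by
$\zeta_t=\mu_t+\chi_t$ under $\PP_0$, and by
$\zeta_t=\rho_t\xi_{t-1}+(1-\rho_t^2)^{1/2}\chi_t$ under $\PP_1$. Then
\begin{align}
W_t&=\beta_t+\alpha_t\chi_t+\varepsilon_t-\Delta\varepsilon_{t-1}
 &&\text{under }\PP_0,\label{W0}\\
W_t&=\beta_t+\alpha_t\Big(\rho_t\xi_{t-1}+\sqrt{1-\rho_t^2}\,\chi_t\Big)
 +\sqrt{1+\Delta^2}\,\varepsilon_t&&\text{under }\PP_1.\label{W1}
\end{align}
Under both laws, $X_{1-p},\dots,X_0$ depend only on the noise.

\medskip\noindent$\bullet$ \emph{Gaussian replacement.} List the coefficients
other than the $\zeta_t$, and then $\chi_1,\dots,\chi_n$, as a sequence $(V_k)$.
These variables are bounded by a constant. Given its predecessors, each of them
has the moments of $\mathcal N(0,1)$ up to order $M$. Under each law,
$$
W=\sum_kV_kw_k+\Xi,
$$
where the vectors $w_k$ are determined by $\mathbf e$, and $\Xi$ is a centred
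Gaussian vector independent of $(V_k)$. For $\Delta\le1/2$, the covariance of
$\Xi$ is at least $I/4$. Hence, for any Borel set $S$, the derivative of order
$M+1$ of $y\mapsto\PP(y+\Xi\in S)$ along a vector $w$ is bounded by
$C|w|^{M+1}$.

Following Lindeberg, replace the $V_k$ one at a time, from the last to the first,
by independent standard Gaussian variables. At each step the Taylor terms of
order at most $M$ have equal expectations. So the law of $W$ moves by at most
$C\sum_k|w_k|^{M+1}$ in total variation.

For the $2n$ variables $\xi_t$ and $\chi_t$ we have $|w_k|\le2\alpha$. For any
other coefficient, attached to a cube $Q$ of side $2^{-l}$, we have
$|w_k|\le c_12^{-l\gamma}n_Q$, where $n_Q=\#\{1\le t\le n:\psi_Q(e_t)>0\}$. In
Case A, $n_Q$ is bounded. In Case B it is binomial with bounded mean. In both
cases $\E n_Q^{M+1}\le C\,\E n_Q$, and $\sum_Qn_Q\le Cn$ at each level. The
expected cost of the replacement is therefore at most
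$$
Cn\sum_{l\ge l_0}2^{-l\gamma(M+1)}\le Cn^{1-(M+1)\gamma/d}\le C/n .
$$

\noindent$\bullet$ \emph{Covariances.} After the replacement, $W$ is centred
Gaussian under both laws, with covariances $\Sigma_0,\Sigma_1\ge I/4$. Let $K$ be
the covariance matrix of $(\beta_t+\alpha_t\chi_t)_{1\le t\le n}$, which is the
same under both.

By (\ref{W0}), the covariance of $(W_1,\dots,W_n)$ under the first law is
$K+(1+\Delta^2)I$, with $-\Delta$ added at all the entries $(t-1,t)$ and
$(t,t-1)$. In (\ref{W1}), the variables in parentheses have variance $1$ and are
uncorrelated with each other. The one of index $t$ is correlated with no
coefficient of the $\beta_u$ except $\xi_{t-1}$. By (\ref{private}), $\xi_{t-1}$
appears only in $\beta_{t-1}$, with weight $\alpha_{t-1}$. So the covariance under
the second law is $K+(1+\Delta^2)I$, with $\alpha_{t-1}\alpha_t\rho_t$ added at
the same entries. This number equals $-\Delta$ whenever $t$ is linked.

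Among the entries involving $X_{1-p},\dots,X_0$, at most $p^2+2$ differ, each by
$O(\Delta)$. Hence $\|\Sigma_0-\Sigma_1\|_F^2\le C\Delta^2(1+N_*)$. By
(\ref{gauss}) and Jensen's inequality,
\begin{equation}\label{tv}
\TV(\PP_0,\PP_1)\le\PP(\text{some date is not isolated})+\frac Cn
+C\Delta\sqrt{1+\E N_*}\,.
\end{equation}

\subsubsection{Counting the dates which are not linked}
In Case A, $l(t)=l_0$ for every $t$. If $c_0$ is small, then
$\alpha^2\ge C_1\Delta$, so that $N_*=0$ and (\ref{tv}) tends to $0$. This proves
(\ref{mm1}).

In Case B, put $T_t=\min\{1,nr_t^d\}$. By the definition of $l(t)$,
$\alpha_t\ge c(T_t/n)^{\gamma/d}$. Also $\PP(T_t\le y)\le Cy$ for all $y>0$. A date
which is not isolated has $\alpha_t<\Delta$, hence
$T_t\le Cn\Delta^{d/\gamma}$. The first term of (\ref{tv}) is thus at most
$Cn^2\Delta^{d/\gamma}$. It tends to $0$ because $3d/(2\gamma+d)>2$.

For large $n$ we have $\alpha\le1$, so that $\alpha_{t-1}\alpha_t\ge C_1\Delta$
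forces both dates to be isolated. A date $t\ge2$ which is not linked therefore
satisfies
$$
T_{t-1}T_t\le y_n:=Cn^2\Delta^{d/\gamma}.
$$
The event $E_t=\{n|e_t-e_{t-1}|^d>1\}$ fails with probability at most $C/n$. On
$E_t$, an inequality $T_t\le y<1$ puts $e_t$ within $(y/n)^{1/d}$ of one of the
$n-2$ points with index outside $\{t-1,t\}$, and the same is true of $e_{t-1}$.
Given these points, $e_{t-1}$ and $e_t$ are independent and uniform. Hence
$$
\PP(E_t,\ T_{t-1}\le y,\ T_t\le y')\le Cyy'\qquad\text{for all }y,y'>0 .
$$
The event $\{T_{t-1}T_t\le y_n\}$ is covered by $\{T_{t-1}\le y_n\}$ and by the
events
$$
\{T_{t-1}\le2^{-i},\ T_t\le2^{i+1}y_n\},\qquad0\le i\le\log_2(1/y_n).
$$
For large $n$, it follows that
$$
\E N_*\le C+Cny_n\ln n\le C+Cc_0^{2+d/\gamma}\Delta^{-2}.
$$
So (\ref{tv}) is at most $o(1)+Cc_0^{1+d/(2\gamma)}$, where $C$ does not depend on
$c_0$. This is below $1/2$ for $c_0$ small and $n$ large, and (\ref{mm2}) is
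proved. \qed

\subsection{Proof of Theorem \ref{periodic}}
Expectations are now unconditional. Let $\Pi$ be the projection which averages
over the classes modulo $m_n$. For large $n$, $T$ divides $m_n$, so that
$\Pi^\perp$ annihilates $\E\Phi$ and $\E\mathbf Y$. Hence
$$
(\Phi^{\circ\top}\Pi^\perp\Phi^\circ)(\check\theta_n-\theta)
=\Phi^{\circ\top}\Pi^\perp\mathbf Y^\circ .
$$
The rank of $\Pi$ is at most $\ln n$. By Lemma \ref{conc}(b,c,d) and the
Borel--Cantelli lemma, $\Gamma$ is regular and, almost surely,
$$
n(\Gamma+o(1))(\check\theta_n-\theta)
=\sum_{t=1}^n\phi_t^\circ Y_t^\circ+O\big((\ln n)^2\big).
$$
The sums of $\phi_t^\circ Y_t^\circ$ over successive periods are square integrable
martingale differences, with covariance $T\Omega$. They form a stationary ergodic
sequence, being a fixed function of a shifted i.i.d. sequence of blocks. For such
a sequence, the sum of the first $m$ terms divided by $\sqrt m$ converges in law
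to the centred Gaussian with the same covariance \cite{Bil}, and the sum is
$O_{a.s.}(\sqrt{m\ln\ln m})$ \cite{Sto}. The last, incomplete period contributes
$O_{a.s.}(\ln n)$. Both assertions follow. \qed

\begin{thebibliography}{99}
\bibitem{AS} S.~C. Ahn and P. Schmidt. Efficient estimation of models for dynamic
panel data. \emph{J. Econometrics} 68 (1995).
\bibitem{AH} T.~W. Anderson and C. Hsiao. Estimation of dynamic models with error
components. \emph{J. Amer. Statist. Assoc.} 76 (1981).
\bibitem{AL} P.~M. Aronow and P. Lopatto. Nearly-minimax variance estimation under
rough random design. arXiv:2607.13170 (2026).
\bibitem{Bil} P. Billingsley. The Lindeberg--L\'evy theorem for martingales.
\emph{Proc. Amer. Math. Soc.} 12 (1961).
\bibitem{BOV} X. Brossat, G. Oppenheim and M.-C. Viano. Estimating and forecasting
partially linear models with non stationary exogeneous variables. arXiv:1102.4351
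(2011).
\bibitem{BHT} A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive
models. \emph{Ann. Statist.} 17 (1989).
\bibitem{CLW} T.~T. Cai, M. Levine and L. Wang. Variance function estimation in
multivariate nonparametric regression with fixed design. \emph{J. Multivariate
Anal.} 100 (2009).
\bibitem{EGRW} R. Engle, C. Granger, J. Rice and A. Weiss. Semiparametric estimates
of the relation between weather and electricity sales. \emph{J. Amer. Statist.
Assoc.} 81 (1986).
\bibitem{GY} J. Gao and T. Yee. Adaptive estimation in partially linear
autoregressive models. \emph{Canad. J. Statist.} 28 (2000).
\bibitem{HC} P. Hall and R.~J. Carroll. Variance function estimation in regression:
the effect of estimating the mean. \emph{J. Roy. Statist. Soc. B} 51 (1989).
\bibitem{HV} P. Hall and I. Van Keilegom. Using difference-based methods for
inference in nonparametric regression with time series errors. \emph{J. Roy.
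Statist. Soc. B} 65 (2003).
\bibitem{KV} M. Khismatullina and M. Vogt. Multiscale inference and long-run
variance estimation in nonparametric regression with time series errors.
arXiv:1903.01253 (2019).
\bibitem{MS} A. Mikusheva and M. S{\o}lvsten. Linear regression with weak
exogeneity. arXiv:2308.08958 (2023).
\bibitem{OR} J.~D. Opsomer and D. Ruppert. A root-$n$ consistent backfitting
estimator for semiparametric additive modeling. \emph{J. Comput. Graph. Statist.} 8
(1999).
\bibitem{Rice} J. Rice. Convergence rates for partially splined models.
\emph{Statist. Probab. Lett.} 4 (1986).
\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart.
Semiparametric minimax rates. \emph{Electron. J. Statist.} 3 (2009).
\bibitem{Rob} P.~M. Robinson. Root-$N$-consistent semiparametric regression.
\emph{Econometrica} 56 (1988).
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance
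in nonparametric regression with random design. \emph{Ann. Statist.} 48 (2020).
\bibitem{Spe} P. Speckman. Kernel smoothing in partial linear models. \emph{J. Roy.
Statist. Soc. B} 50 (1988).
\bibitem{Sto} W.~F. Stout. The Hartman--Wintner law of the iterated logarithm for
martingales. \emph{Ann. Math. Statist.} 41 (1970).
\bibitem{TM} I. Tecuapetla-G\'omez and A. Munk. Autocovariance estimation in
regression with a discontinuous signal and $m$-dependent errors: a difference-based
approach. \emph{Scand. J. Statist.} 44 (2017); arXiv:1507.02485.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{WBCL} L. Wang, L.~D. Brown, T.~T. Cai and M. Levine. Effect of mean on
variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36
(2008).
\bibitem{Yat} A. Yatchew. An elementary estimator of the partial linear model.
\emph{Econom. Lett.} 57 (1997).
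\end{thebibliography}

\end{document}
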